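\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The complexity of Pareto--Clarke criticality for max-type multiobjective functions with convex level sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}
We consider vector functions whose components are maxima of functions with $L$-Lipschitz gradients, with $\ell$ such pieces in total. The level sets below the starting value are assumed to be convex and to lie within distance $R$ of the starting point, where the gradients have norm at most $LR$. Put $\kappa=LR/\varepsilon$ and $Q=\min\{\kappa+\ell,\kappa^{4/3}\}$. In any dimension, a deterministic method finds an $\varepsilon$-approximate Pareto--Clarke critical point, no worse than the starting point in any objective, with $O(Q\log^2\kappa)$ first-order queries. Conversely, for each $\theta<1$, once $\kappa$ and $\ell$ exceed a constant depending on $\theta$, every randomized method needs $Q^\theta$ queries in high dimension. Under an additional assumption that excludes spurious critical points, we prove analogous bounds for approximate weak Pareto solutions.

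\noindent{\bf Keywords.} Multiobjective $\cdot$ Pareto--Clarke criticality $\cdot$ Quasiconvexity $\cdot$ Oracle complexity.

\noindent{\bf AMS Classification.} 90C29 $\cdot$ 90C26 $\cdot$ 90C60.

\section{Introduction}

In multiobjective optimization several functions have to be decreased at once, and without convexity one usually settles for a \emph{Pareto--Clarke critical} point. A proximal point method for convex vector problems was introduced in \cite{BIS}. Following the scalar work \cite{KT}, Bento, Ferreira and Sousa Junior \cite{BFS} studied it for nonconvex functions with two features: each component is a maximum of finitely many smooth pieces, and the level sets met by the method are convex. They proved that accumulation points are critical and, under further assumptions, that the iterates converge to a weak Pareto solution. The first conclusion was later obtained without convex level sets \cite{BCLSS}; see also \cite{APO}. These results are asymptotic, and they do not say how much easier the two features make the problem.

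Our goal is to answer this question in terms of oracle complexity. Let $L$ be the Lipschitz constant of the gradients, $R$ the radius of the initial level set, $\ell$ the number of pieces and $\kappa=LR/\varepsilon$; the precise class is given in Definition~\ref{d:class}. We show that the dimension-free cost of finding an $\varepsilon$-critical point is
$$
\min\{\kappa+\ell,\ \kappa^{4/3}\}.
$$
The upper bound holds up to logarithms for all $\ell$. The lower bound holds up to an arbitrarily small loss in the exponent, provided that $\kappa$ and $\ell$ exceed a constant depending on that loss. Thus the number of pieces enters \emph{additively}, and it stops mattering at $\ell=\kappa^{4/3}$. This happens even though each query reveals the gradients of all the pieces. For convex pieces, the usual bounds with this oracle do not involve $\ell$ at all \cite[Section 2.3]{Nes}.

To our knowledge, the best published bound that covers this class is $O(\kappa^2)$, which ignores the convexity of the level sets; see \cite{DP} for max-type functions and \cite{FVV,Sam} for smooth multiobjective problems. Lower bounds are known for smooth nonconvex and convex functions \cite{CDHS1,CDHS2}, quasar-convex functions \cite{HSS} and weakly convex functions \cite{LP}. The closest algorithms are the normalized subgradient methods for quasiconvex minimization \cite{Kiw,HLS}. Running a descent method after them already leads to the upper bound $\kappa^{4/3}$, and to $\kappa$ when $\ell=1$. The main new points are the additive bound and the two constructions that give the lower bound.

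Our method is the center-of-gravity method \cite{NY} with a Gaussian weight; a similar use of log-concave barycenters appears in learning theory \cite{GNT}. In the lower bounds we borrow chains of hidden coordinates and random rotations from \cite{NY,WS,CDHS1}, and the smoothing of a maximum by infimal convolution from \cite{GN}.

Section~\ref{s:pre} fixes the model and recalls some basic facts. The theorems and their proofs are in Section~\ref{s:main}, and Section~\ref{s:end} lists what remains open.

\section{Preliminaries}\label{s:pre}

For $y,z\in\R^m$, the relations $y\preceq z$ and $y\prec z$ are componentwise. We write $e=(1,\dots,1)$ and $a_+=\max\{a,0\}$, and $\mathbb B$ is the closed Euclidean unit ball. The letters $C$ and $c$ denote positive constants that may change from line to line.

Let $F=(f_1,\dots,f_m):\R^n\to\R^m$, where $f_j=\max_{i\in I_j}f_{ij}$ and each $I_j$ is finite. The functions $f_{ij}$ are the \emph{pieces}. Given a starting point $x^0$, put
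$$
S_F(v):=\{x: F(x)\preceq v\},\qquad S_0:=S_F(F(x^0)).
$$

\begin{definition}\label{d:class}
The class $\mathcal F(L,R,\ell)$ consists of all such $F$, in any dimension $n$, for which:
\begin{description}
\item[(A1)] there are at most $\ell$ distinct pieces, each has an $L$-Lipschitz gradient, and $\|\nabla f_{ij}(x^0)\|\le LR$;
\item[(A2)] $S_0\subset x^0+R\mathbb B$, and $S_F(v)$ is convex for every $v\preceq F(x^0)$.
\end{description}
\end{definition}

The gradient bound in (A1) can always be arranged by enlarging $L$. The convexity in (A2) is a method-independent form of the hypothesis of \cite{BFS} that the sets $S_F(F(x^k))$ are convex.

\begin{definition}
A point $x$ is \emph{$\varepsilon$-critical} if there are weights $\pi_{ij}\ge0$, summing to one, such that
\begin{equation}\label{crit}
\Big\|\sum\pi_{ij}\nabla f_{ij}(x)\Big\|^2+2L\sum\pi_{ij}\big(f_j(x)-f_{ij}(x)\big)\le\varepsilon^2 .
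\end{equation}
It is a \emph{$\delta$-weak Pareto solution} if no $y$ satisfies $F(y)\prec F(x)-\delta e$.
\end{definition}

For $\varepsilon=0$, condition \eqref{crit} says that $0$ is a convex combination of active gradients, which is Pareto--Clarke criticality. A \emph{query} at $x$ returns the values and gradients of all pieces at $x$. A method knows the parameters of the class and the tolerances. Only queries are counted.

We shall use the scalar function
$$
\varphi(x):=\max_j\,\big(f_j(x)-f_j(x^0)\big).
$$
For $F\in\mathcal F(L,R,\ell)$, the sets $\{\varphi\le t\}$ with $t\le0$ are convex, and $\{\varphi\le0\}=S_0$. All pieces have gradients of norm at most $2LR$ on $x^0+R\mathbb B$.

\begin{lemma}\label{l:step}
One query at $x$ either certifies that $x$ is $\varepsilon$-critical or yields $x^+$ with $\varphi(x^+)\le\varphi(x)-\varepsilon^2/(2L)$.
\end{lemma}
\begin{proof}
This is the linearized proximal step; see \cite{DP}. Let $x^+=x+d$, where $d$ minimizes
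$$
\max_{i,j}\{f_{ij}(x)-f_j(x^0)-\varphi(x)+\langle\nabla f_{ij}(x),d\rangle\}+\tfrac L2\|d\|^2 .
$$
The optimal value is at least $\varphi(x^+)-\varphi(x)$. By duality it equals $-1/(2L)$ times the minimum over $\pi$ of the left side of \eqref{crit}, with $f_j(x)$ replaced by $f_j(x^0)+\varphi(x)\ge f_j(x)$.
\end{proof}

The next result is the log-concave form of Gr\"unbaum's inequality \cite[Lemma 5.12]{LV}.

\begin{proposition}\label{p:gru}
A closed half-space containing the barycenter of a log-concave probability density has probability at least $\exp(-1)$.
\end{proposition}

\begin{remark}\label{r:facts}
We also use two standard facts.

(a) A closed set with nonempty interior that has a supporting hyperplane at each boundary point is convex.

(b) Let $g$ be a finite maximum of functions with $C$-Lipschitz gradients, and let $\lambda\ge2C$. The minimum in $h(x)=\min_y\{g(y)+\frac\lambda2\|y-x\|^2\}$ is attained at a unique $y$. The gradient $\nabla h(x)=\lambda(x-y)$ is $\lambda$-Lipschitz in $x$, and it is a convex combination of the gradients active at $y$.
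\end{remark}

\section{Complexity of Max-Type Multiobjective Optimization}\label{s:main}

The main result of this section is the following.

\begin{theorem}\label{t:1}
Let $\kappa=LR/\varepsilon\ge2$ and $Q=\min\{\kappa+\ell,\kappa^{4/3}\}$.
\begin{description}
\item[(i)] A deterministic method finds an $\varepsilon$-critical point in $S_0$ for every $F\in\mathcal F(L,R,\ell)$ with at most $CQ\log^2\kappa$ queries, where $C$ is absolute.
\item[(ii)] For each $\theta\in(0,1)$ there is $C_\theta$ with the following property. Let $\kappa,\ell\ge C_\theta$ and $m\ge1$. Any randomized method that finds such a point with probability at least $1/2$, for every $F\in\mathcal F(L,R,\ell)$ with $m$ components, needs at least $Q^\theta$ queries in the worst case.
\end{description}
\end{theorem}

\subsection{The upper bound}

Near a minimizer, a level set of $\varphi$ can be thin in at most $\ell$ directions. These directions are unknown, but the next lemma shows that each of them costs only logarithmically many cuts.

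\begin{lemma}\label{l:cut}
Let $0<\eta\le r\le R$, let $M\geq1$ be an integer, and put $\sigma^2=r^2/(2\log 4M)$. Let $\mu$ be the Gaussian measure with mean $x^0$ and covariance $\sigma^2I$. Starting from $P_0=\R^n$, let $u^k$ be the barycenter of $\mu$ restricted to $P_k$, and let
$$
P_{k+1}=P_k\cap\{y:\langle g^k,y-u^k\rangle\le0\},\qquad g^k\ne0 .
$$
Suppose that $P_M$ contains $E=z+(V^\perp\cap r\mathbb B)+(V\cap\eta\mathbb B)$, where $\|z-x^0\|\le R$ and $V$ is a subspace of dimension at most $p$. Then
\begin{equation}\label{cutbound}
M/3\le 1+(R/r)^2\log 4M+p\log(3r\sqrt p/\eta),
\end{equation}
where the last term is omitted if $p=0$.
\end{lemma}
\begin{proof}
Proposition~\ref{p:gru} gives $\mu(P_M)\le\exp(-M/3)$. Let $\Pi$ and $\Pi'$ be the projections onto $V$ and $V^\perp$. Since $E\subset P_M$,
$$
\langle g^k,u^k-z\rangle\ge r\|\Pi'g^k\|+\eta\|\Pi g^k\|,\qquad k<M.
$$
Hence $z+D\subset P_M$, where
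$$
D=\{v:\ \|\Pi v\|\le\eta,\ \ |\langle \Pi'g^k,v\rangle|\le r\|\Pi'g^k\|\ \text{for all } k<M\}.
$$
Let $v$ be a centered Gaussian vector with covariance $\sigma^2I$. The first condition holds with probability at least $(\eta/(3r\sqrt p))^p$, as one sees by inscribing a cube. The others are independent of it, and they hold together with probability at least $1-2M\exp(-r^2/2\sigma^2)=1/2$. As $D$ is symmetric, averaging the density over $z\pm v$ gives $\mu(z+D)\ge\exp(-R^2/2\sigma^2)\,\mathbb P(v\in D)$. Taking logarithms proves \eqref{cutbound}.
\end{proof}

\begin{proposition}\label{p:up}
Let $\kappa\ge2$ and $K=LR^2/\delta\ge2$. For $F\in\mathcal F(L,R,\ell)$, a deterministic method using $O(\min\{K+\ell,K^2\}\log K\log\kappa)$ queries returns $x\in S_0$ that is $\varepsilon$-critical or satisfies $\varphi(x)\le\min\varphi+\delta$.
\end{proposition}
\begin{proof}
By Lemma~\ref{l:step} we stop at $x^0$ or obtain $\hat x$ with $\varphi(\hat x)\le-\varepsilon^2/(2L)$. We then run the scheme of Lemma~\ref{l:cut}, choosing the cut $g$ at a barycenter $u$ as follows.

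If $\|u-x^0\|>R$, take $g=u-x^0$. Otherwise we select a point $w\in S_0$. If $\varphi(u)\le0$, take $w=u$. If $\varphi(u)>0$, bisection on $[\hat x,u]$ finds $w$ with $\varphi(\hat x)<\varphi(w)\le0$ in $O(\log\kappa)$ queries, because $\varphi$ is $2LR$-Lipschitz there. Let $g$ be the gradient of a piece attaining $\varphi(w)$. If $g=0$, then $w$ is $0$-critical and we stop.

Convexity of $\{\varphi\le\varphi(w)\}$ gives $\langle g,y-w\rangle\le0$ on this set. If $w\neq u$, the choice $y=\hat x$ shows that $\langle g,u-w\rangle\ge0$. So in both cases $\langle g,y-u\rangle\le0$ whenever $\varphi(y)\le\varphi(w)$.

After $M$ cuts, return the best of $x^0$ and the points $w$. If its value exceeds $\min\varphi+\delta$, then $P_M$ contains $\{\varphi\le\min\varphi+\delta\}$. Let $z$ minimize $\varphi$ and put $\eta=R/(8K)$. We distinguish two cases.
\begin{itemize}
\item If $\ell\le K^2$, take $r=R/\sqrt K$, $p=\ell$ and $V=\operatorname{span}\{\nabla f_{ij}(z)\}$.
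\item If $\ell>K^2$, take $r=\eta$, $p=0$ and $V=\{0\}$.
\end{itemize}
In either case $\varphi\le\varphi(z)+2LR\eta+\frac L2(r^2+\eta^2)\le\varphi(z)+\delta$ on $E$. Thus \eqref{cutbound} holds, which is false for $M=\lceil C\min\{K+\ell,K^2\}\log K\rceil$ with $C$ large. Note that the method uses $r$ and $M$, but not $z$ or $V$.
\end{proof}

\subsection{Chains}

The lower bounds come from scalar functions that disclose their variables one at a time.

\begin{definition}
Let $N\le T$, $\sqrt T\le R_0\le T$ and $L_0,W\ge1$. A \emph{chain} with these parameters is a finite maximum $g=\max_ah_a$ on $\R^{N'}$, with $N'\ge N$, whose level sets $\Omega_t=\{g\le-t\}$ and pieces satisfy:
\begin{description}
\item[(C1)] each $\nabla h_a$ is $L_0$-Lipschitz, and $\|\nabla h_a(0)\|\le L_0$;
\item[(C2)] $g\ge-T$, $g(0)\le0$, the set $\Omega_t$ is convex for $t\in[0,T]$, and $\Omega_T$ contains a point $z$ with $\|z\|\le R_0$;
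\item[(C3)] if $t\in[0,T)$ and $x\in\Omega_t$, there is $d$ with $\|d\|\le W$ and $x+\eta d\in\Omega_{t+\eta}$ for all small $\eta>0$;
\item[(C4)] for $k\le N/2$, on the set $Z_k=\{x:|x_l|\le1/10\text{ for all }l\ge k\}$ we have $g\ge-k-1$, and no $h_a$ depends on the coordinates $x_l$ with $l>k$.
\end{description}
\end{definition}

\begin{lemma}\label{l:rot}
Consider a chain with at most $\ell-1$ pieces and $N\ge8$. For suitable absolute constants $C$ and $c$, put
$$
L=CL_0,\qquad R=2R_0,\qquad \varepsilon=c/W,\qquad \delta=N/4.
$$
For every $m$ and every randomized method making at most $N/2-2$ queries, there is $F\in\mathcal F(L,R,\ell)$ with $m$ components such that:
\begin{description}
\item[(a)] every $\varepsilon$-critical point in $S_0$ is a $\delta$-weak Pareto solution;
\item[(b)] with probability at least $9/10$, the output is not a $\delta$-weak Pareto solution.
\end{description}
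\end{lemma}
\begin{proof}
Let $U$ be an $n\times N'$ matrix with orthonormal columns $U_l$. Let $P:\R^n\to2R\mathbb B$ be a smooth radial $1$-Lipschitz map that is the identity on $R\mathbb B$ and has a $(C/R)$-Lipschitz derivative. Take $x^0=0$ and $F=(f,\dots,f)$, where
$$
f(x)=\max\big\{g(U^{\top}P(x)),\ 2T(\|x\|^2/R^2-1)\big\}.
$$
Condition (A1) follows from (C1). For $t\in[0,T]$,
$$
\{f\le-t\}=\{x:\ U^\top x\in\Omega_t,\ \|x\|\le r(t)\},\qquad r(t)=R\sqrt{1-t/(2T)} .
$$
So (A2) holds, and $\min f=f(Uz)=-T$.

(a) Let $f(y)=-t\in(-T,0]$, and take $d$ from (C3) at $U^\top y$. Put
$$
y_\eta=(1-\vartheta)(y+\eta Ud)+\vartheta Uz,\qquad \vartheta=3(W+1)\eta/R_0.
$$
Since $r(t)\ge\sqrt2R_0$ and $|r'|\le1$, we have $\|y_\eta\|\le r(t+\eta)$. By convexity of $\Omega_{t+\eta}$,
\begin{equation}\label{slope}
f(y_\eta)\le f(y)-\eta,\qquad\|y_\eta-y\|\le CW\eta\qquad\text{for small }\eta>0 .
\end{equation}
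Now let $x\in S_0$ be $\varepsilon$-critical, and let $y$ minimize $f+L\|\cdot-x\|^2$. Averaging the pieces with the weights in \eqref{crit} gives
$$
f(x)-L\|y-x\|^2\ge f(y)\ge f(x)-\frac{\varepsilon^2}{2L}-\varepsilon\|y-x\|-\frac L2\|y-x\|^2 .
$$
Hence $\|y-x\|\le3\varepsilon/L$ and $f(x)\le f(y)+1$. If $f(y)>-T$, then \eqref{slope} and the minimality of $y$ give $1\le6\varepsilon CW$, which is false for small $c$. Therefore $f(x)\le-T+1$.

(b) Draw $U$ uniformly and regard the output as a last query. Consider a modified run in which the $k$-th query $x^k$ is answered after setting the coordinates $l>k$ of $U^\top P(\cdot)$ to zero. Then $x^k$ depends only on $U_1,\dots,U_{k-1}$ and on the random seed. Given these, each $U_l$ with $l\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-N'$.

By Chebyshev's inequality and a union bound, for large $n$, with probability at least $9/10$ we have $|\langle U_l,P(x^k)\rangle|\le1/20$ for all $k$ and all $l\ge k$. On this event, (C4) shows that the modified and true pieces agree within distance $1/20$ of each query. So the two runs coincide, and the output has $f\ge-N/2\ge\min f+2\delta$. Some fixed $U$ achieves the same probability.
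\end{proof}

The first chain has few pieces. Its level sets force $x_i$ to be roughly at least $\sqrt{t-i}$. Constraints that move at comparable speeds are merged into one smooth piece, and we show that this preserves convexity of the level sets.

\begin{lemma}\label{l:few}
There are absolute constants $C$ and $B_0$ such that, for all integers $q\ge1$ and $B\ge B_0$, there is a chain with $q+2$ pieces and
$$
N=T=R_0=B^{2q},\qquad L_0=B^3,\qquad W=CB\sqrt{\log N}.
$$
\end{lemma}
\begin{proof}
Let $\psi(y)=(y^3+y)/2$ for $|y|\le1$ and $\psi(y)=y|y|$ otherwise. Fix a smooth nondecreasing $\chi$ on $[-1,1]$ that is constant near $0$ and satisfies $\chi(\pm1)=\pm1$, $\chi'(\pm1)=2$, and $\chi(y)>y|y|$ for $|y|<1$. With $s_j=B^j$, define for $0\le j\le q$
$$
\psi_j(y)=\begin{cases}s_j^2\chi(y/s_j),& j\ge1\text{ and }|y|\le s_j,\\
\psi(y)+\frac12(|y|-s_{j+1})_+^2,&\text{otherwise,}\end{cases}
$$
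omitting the last summand when $j=q$. Each $\psi_j$ is nondecreasing and onto, $\psi_j'$ is $C$-Lipschitz, and $\psi_j'(y)\le C(1+|y|)$. Moreover $\min_j\psi_j=\psi$. With $\lambda=B^3$, let $g$ be the maximum of the constant $-T$ and the functions
$$
h_j(x)=\min_{y\in\R^N}\Big\{\max_{i\le N}\big(-i-\psi_j(y_i)\big)+\frac\lambda2\|y-x\|^2\Big\},\qquad 0\le j\le q.
$$
By Remark~\ref{r:facts}(b), the minimizer satisfies
\begin{equation}\label{kkt}
-\partial_ih_j(x)=\lambda(y_i-x_i)=\pi_i\psi_j'(y_i),
\end{equation}
where $\pi$ is a probability vector supported on the indices attaining the inner maximum. Keeping only the index $i$ and choosing $j$ with $\psi_j(x_i)=\psi(x_i)$, we also get
\begin{equation}\label{low}
g(x)\ge-i-\psi(x_i)-C(1+x_i^2)/\lambda\qquad\text{for all }i .
\end{equation}

Let $x\in Z_k$. By \eqref{kkt}, $|y_l|\le1/5$ for $l\ge k$. If $j\ge1$, then $\psi_j'(y_l)=0$ for these $l$. If $j=0$, the $k$-th term of the inner maximum exceeds all later ones, so $\pi_l=0$ for $l>k$. With \eqref{low}, this proves (C4). Property (C1) follows from \eqref{kkt} and Remark~\ref{r:facts}(b). Also $g(0)\le0$ and $\sqrt N(1,\dots,1)\in\Omega_T$. It remains to prove (C3) and convexity.

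\emph{Localization.} Let $t\in[0,T]$, $x\in\Omega_t$ and $h_j(x)=-t$. In the rest of the proof, $i$ ranges over the indices with $\pi_i>0$. Put $Y=\max_i|y_i|$ and $r^*=\frac\lambda2\|y-x\|^2$. Then $\psi_j(y_i)=t+r^*-i$. From \eqref{kkt}, \eqref{low} and $y_i\ge x_i$ we obtain
\begin{equation}\label{loc}
r^*\le C(1+Y^2)/\lambda,\qquad \psi_j(y_i)-\psi(y_i)\le C(1+Y^2)/\lambda .
\end{equation}
For $j<q$, the second inequality forces $Y\le2s_{j+1}$. For $j=q$, either $Y\le s_q$ or $Y^2\le N+r^*$, so $Y\le2s_q$. Thus both right sides in \eqref{loc} are at most $Cs_j^2/B$, and $|t-i|\le CB^2s_j^2$.

If $j\ge1$ and $|y_i|<s_j$, then \eqref{loc} and the choice of $\chi$ force $|y_i|/s_j$ to be close to $1$. Hence, for all $j$ and large $B$,
\begin{equation}\label{steep}
\psi_j'\ge s_j/2\quad\text{on }[y_i-cs_j,\ y_i+cs_j].
\end{equation}
By \eqref{kkt}, the vector with entries $d_l=CB/\sqrt{1+|t-l|}$ satisfies $\langle\nabla h_j(x),d\rangle\le-2$ for every such $j$. This gives (C3).

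\emph{Convexity.} Let $u=(y-x)/\|y-x\|$, which has nonnegative entries. Let $a(\tau)=\min\{v:\psi_j(v)\ge\tau\}$, and put
$$
A(r)=\sum_iu_i\,a(t+r-i),\qquad \Phi(r)=A(r)-\sqrt{2r/\lambda}\qquad(r\ge0).
$$
If $h_j(x')\le-t$, there are $r\ge0$ and $y'$ with $\|y'-x'\|=\sqrt{2r/\lambda}$ and $y_i'\ge a(t+r-i)$. Hence $\langle u,x'\rangle\ge\inf\Phi$. On the other hand, $\Phi(r^*)=\langle u,x\rangle$, and \eqref{kkt} gives $\Phi'(r^*)=0$. We claim that $r^*$ minimizes $\Phi$.

Take a small absolute constant $c'$. For large $B$, the interval $[0,c's_j^2]$ contains $r^*$. On it, \eqref{steep} gives $|A''|\le CA'/s_j^2$ almost everywhere, so $\sqrt rA'(r)$ is increasing. Thus $r^*$ minimizes $\Phi$ on this interval.

For $r\ge c's_j^2$ we have $1+|a(t+r-i)|\le CB\sqrt r$. Since $\sum u_i\ge1$, almost everywhere
$$
A'(r)\ge c/(B\sqrt r)>1/\sqrt{2\lambda r}.
$$
As $A$ is nondecreasing, $\Phi$ increases on this half-line, and the claim follows. So $\Omega_t$ has a supporting hyperplane at each boundary point. It contains a translate of $\R^N_+$, and Remark~\ref{r:facts}(a) applies.
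\end{proof}

The second chain has $N$ steps but fits in a ball of radius about $N^{3/4}$. Its constraints must stop moving early, which requires steep pieces, and a steep piece is hard to hide from the oracle. We let later coordinates, arranged in a tree, switch on successively steeper constraints and switch off the older ones.

\begin{lemma}\label{l:many}
For every integer $q\ge1$ there is $C$ such that, for all large integers $B$, there is a chain with at most $CN$ pieces and
$$
N=B^{2q},\qquad T\le15N,\qquad R_0=CN^{3/4},\qquad L_0=CB^2,\qquad W=C\sqrt{\log N}.
$$
\end{lemma}
\begin{proof}
Constants may depend on $q$, and $B$ is large in terms of $q$.

\emph{Step 1: the tree.} For $0\le j\le q$ put
$$
n_j=B^{q+j},\qquad w_j=\sqrt{n_j},\qquad b=w_0=N^{1/4},\qquad s_j=bw_j,\qquad G_j=Bs_j .
$$
Let $\rho_0=0$ and $\rho_j=s_j$ for $j\ge1$. Then
\begin{equation}\label{sizes}
s_0=\sqrt N,\qquad s_j\le n_j,\qquad 15N/G_j\le s_0,\qquad 15\,n_{\min\{j+1,q\}}/G_j\le b .
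\end{equation}
Take a rooted tree of height $q$ in which nodes of height $1$ have $n_1$ children and higher nodes have $B$ children. A node of height $j\ge1$ has $n_j$ leaves below it. Number the nodes $1,\dots,N'$ in postorder, so $N\le N'\le2N$, and give each node $J$ a coordinate $x_J$. Nodes of the same height $j\geq1$ have numbers at least $n_j$ apart.

Let $\alpha_j$ be the inverse of
$$
\psi_j(y)=y-(-y)_+^2+(y-\rho_j)_+^2+B^2(y-\rho_j-3w_j)_+^2 .
$$
For a node $A$ of height $j\ge1$, put
$$
\omega_A=(x_A-\rho_j)/w_j,\qquad \tau_A=A+\psi_j(\rho_j+3w_j)\in[A+9n_j,\,A+13n_j].
$$
Let $T$ be the value of $\tau$ at the root.

Throughout, $J$ is a node of height $i$, and $A_j$ is its ancestor of height $j>i$. We abbreviate $\omega_j=\omega_{A_j}$ and $\tau_j=\tau_{A_j}$, and set $\tau_{q+1}=T$. The numbers $\tau_j$ are nondecreasing in $j$. For $j\le q$ we have $0<A_j-J\le2n_j$ and $\tau_j-J\le15n_j$.

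\emph{Step 2: the level sets.} Define
$$
\beta_{J,i}(x,t)=\alpha_i(t-J),\qquad
\beta_{J,j}(x,t)=\rho_i+10w_i\sum_{r=i+1}^j(\omega_r-1)+\frac{t-J}{G_j}\quad(i<j\le q).
$$
These functions are affine in $x$ and increasing in $t$. For $t\in[0,T]$, let $D_t$ be the polyhedron given by the constraints
\begin{equation}\label{wall}
x_J\ge\beta_{J,j}\big(x,\min\{t,\tau_{j+1}\}\big)\qquad\text{for all }J\text{ and }i\le j\le q .
\end{equation}
We refer to \eqref{wall} as constraint $(J,j)$.

From the formula for $\psi_i$, we have $\alpha_i(t-J)\ge-2s_0$ for all $t\geq0$. Also $\alpha_i(t-J)\le(t-J)/G_i$ for $0\leq t\le J$, and $\alpha_i(t-J)\le\rho_i+4w_i$ for $t\le\tau_{i+1}$. With \eqref{sizes} and $\Delta=(J-t)_+$, this gives
\begin{equation}\label{U}
\beta_{J,j}\big(x,\min\{t,\tau_{j+1}\}\big)\le\rho_i+10w_i\sum_{r=i+1}^j(\omega_r-1)+4w_i-\frac{\Delta}{G_j}\qquad(i\le j\le q).
\end{equation}
If $x_{A_j}\le\rho_j/2$, then $10w_i(\omega_j-1)\le-5s_i$. Consequently, for $j>i$ and $t\in[0,T]$,
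\begin{equation}\label{Dn}
x_{A_j}\le\rho_j/2\quad\Longrightarrow\quad\beta_{J,j}(x,t)<\beta_{J,j-1}(x,t).
\end{equation}
By \eqref{U}, $D_T$ contains the point $z_J=\rho_i+c_iw_i$, where $c_i=4+10\sum_{r>i}c_r$. Each height contributes at most $CNb^2$ to $\|z\|^2$, so $\|z\|\le CN^{3/4}$.

\emph{Step 3: the pieces.} Fix smooth nondecreasing functions $\zeta$ and $\Xi$. We require $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$, and that $\Xi$ be the identity on $[-1,1]$ and locally constant outside $[-2,2]$. Put
\begin{align*}
\Lambda_{J,j}(x)&=\sum_{r=j+1}^q(\tau_{r+1}-\tau_r)\,\zeta(\omega_r-1),\\
h_{J,i}(x)&=-J-\psi_i(x_J)-\big(1-\zeta(10x_{J-1})\big)\big(1-\zeta(10|x_J|)\big)\big(1-\psi_i(x_J)\big)-\Lambda_{J,i}(x),\\
h_{J,j}(x)&=-T+\zeta\Big(\frac{4x_{A_j}}{\rho_j}\Big)\,G_j^2\;\Xi\Big(\frac{\beta_{J,j}(x,T)-x_J}{G_j}\Big)-\Lambda_{J,j}(x)\qquad(i<j\le q).
\end{align*}
The triple product is nonnegative, and it is omitted for $J=1$. Let $g$ be the maximum of these functions and the constant $-T$.

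We have $\|\nabla_x\beta_{J,j}\|\le C$, $G_j/\rho_j=B$ for $j\ge1$, and $\tau_{r+1}-\tau_r\le15Bw_r^2$. So all gradients are $CB^2$-Lipschitz.

On $Z_k$, the piece $h_{J,i}$ is constant if $J>k$, and $h_{J,j}$ with $j>i$ is constant if $A_j\ge k$. The terms $\zeta(\omega_r-1)$ with $A_r\ge k$ vanish there. This proves the independence required in (C4), and (C1) and $g(0)\le0$ follow as well.

Since $G_j^2>T$, for $t\in[0,T]$ and $j>i$ we have
\begin{equation}\label{eqv}
G_j^2\;\Xi\Big(\frac{\beta_{J,j}(x,T)-x_J}{G_j}\Big)\le T-t\quad\Longleftrightarrow\quad x_J\ge\beta_{J,j}(x,t).
\end{equation}

\emph{Step 4: $\Omega_t=D_t$ for $t\in[0,T]$.} Let $x\in D_t$. By \eqref{wall} and \eqref{eqv}, $h_{J,j}+\Lambda_{J,j}\le-\min\{t,\tau_{j+1}\}$ at $x$. Whenever $\tau_r\le t$, constraint $(A_r,r)$ gives $\omega_r\ge3$. Hence $\Lambda_{J,j}(x)\ge(t-\tau_{j+1})_+$, and $x\in\Omega_t$.

Conversely, let $x\in\Omega_t$. We verify \eqref{wall} by induction on $J$. Let $k$ be the largest $j>i$ with $\omega_j>2$, or $k=i$ if there is none. Then $\Lambda_{J,j}(x)=0$ for $j\ge k$. We first show that
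\begin{equation}\label{top}
x_J\ge\beta_{J,k}(x,t).
\end{equation}
For $k>i$ this follows from \eqref{eqv}. For $k=i$ it is immediate unless $J>1$, $x_{J-1}<1/5$ and $|x_J|<1/5$. In that case the first constraint of the node $J-1$ gives $t-J<-3/4<\psi_i(x_J)$, so \eqref{top} holds again.

For $j>k$ we obtain $x_J\ge\beta_{J,j}(x,t)$ successively, from \eqref{eqv} if $x_{A_j}\ge\rho_j/2$ and from \eqref{Dn} otherwise.

For $i\le j<k$, put $\Sigma_j=\sum_{r=j+1}^k(\omega_r-1)$, so that $\Sigma_{k-1}\ge1$. If $i<r<k$, then \eqref{eqv} applied to the piece $h_{A_r,k}$ gives
$$
w_r\omega_r\ge10w_r\Sigma_r-(\Delta+2n_r)/G_k.
$$
Thus $\Sigma_{r-1}\ge11\Sigma_r-2-\Delta/(G_kw_i)$, and downward induction yields $\Sigma_j\ge1-C\Delta/(G_kw_i)$. By \eqref{top},
$$
x_J\ge\rho_i+10w_i\sum_{r=i+1}^j(\omega_r-1)+10w_i-C\Delta/G_k .
$$
Since $G_k\ge\sqrt B\,G_j$, this exceeds the right side of \eqref{U}. Hence $\Omega_t=D_t$.

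This proves (C2). It also completes (C4), because every point of $D_{k+1}$ has $x_k>1/10$.

\emph{Step 5: property (C3).} Let $x\in D_t$ with $t<T$. Call a node $A$ of height $r\ge1$ \emph{fast} if
$$
x_A=\alpha_r(t-A)\in[-w_r,\ \rho_r+w_r/2].
$$
Then $|t-A|\le2n_r$ and $t<\tau_A$. In particular, there are at most five fast nodes of each height.

We claim that, if $A=A_r$ is a fast ancestor of $J$, then all constraints $(J,j)$ with $j\ge r$ are strict. For $j>r$, constraint $(A,j)$ and $\omega_r\le1/2$ give $\sum_{p=r+1}^j(\omega_p-1)\le1/4$. So for all $j\geq r$,
$$
\sum_{p=r}^j(\omega_p-1)\le\omega_r-3/4\le-1/4 .
$$
Also $|t-J|\le4n_r$ and $t<\tau_r$.
\begin{itemize}
\item If $r-1>i$, then \eqref{sizes} gives $\beta_{J,j}(x,t)-\beta_{J,r-1}(x,t)\le-\frac52w_i+2b<0$.
\item If $r-1=i$ and $x_A\le\rho_r/2$, then $\beta_{J,j}(x,t)\le\rho_i-5s_i+b<-2s_0\le\alpha_i(t-J)$.
\item If $r-1=i$ and $x_A>\rho_r/2$, then $t-J>\rho_r/2\ge\rho_i$, and so $\beta_{J,j}(x,t)<\rho_i\le\alpha_i(t-J)$.
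\end{itemize}
In each case the claim follows from constraint $(J,r-1)$.

Define $d$ from the root downward. Let $d_J$ be twice the largest right derivative at $\eta=0$ of
$$
\beta_{J,j}\big(x+\eta d,\min\{t+\eta,\tau_{j+1}\}\big)
$$
among the tight constraints $(J,j)$, or $0$ if none is tight. This is well defined, as $\beta_{J,j}$ involves only ancestors of $J$. Then $x+\eta d\in D_{t+\eta}$ for small $\eta>0$.

Let $v_J$ be this right derivative for $j=i$ if constraint $(J,i)$ is tight, and $v_J=0$ otherwise. The formula for $\psi_i$ gives
$$
v_J\le\begin{cases}C/\sqrt{1+|t-J|}&\text{for leaves,}\\ 1&\text{for fast nodes,}\\ C/\sqrt{n_i+|t-J|}&\text{for all other nodes.}\end{cases}
$$
Let $\sum'$ denote summation over internal nodes that are not fast. By the claim, $d_J\le2v_J+2/G_1+20w_i\sum'_{r>i}d_{A_r}/w_r$. Iterating this inequality,
$$
d_J\le2v_J+C/G_1+Cw_i\,{\sum_{r>i}}'\,v_{A_r}/w_r .
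$$
The sum of $w_i^2$ over the descendants of a node of height $r$ is at most $Cb^2w_r^2$. The sum of $v_A^2$ over the nodes of height $r$ that are not fast is at most $C(\log N)/n_r$. Since $b^2\le n_r$ and $N\le G_1^2$, we conclude that $\|d\|^2\le C\log N$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{t:1}.}
(i) Apply Proposition~\ref{p:up}. Unless it stops at an $\varepsilon$-critical point, iterate Lemma~\ref{l:step} from its output. At most $1+2L\delta/\varepsilon^2=1+2\kappa^2/K$ further queries are needed, and the iterates stay in $S_0$. Take $K=\kappa$ if $Q=\kappa+\ell$, and $K=2\kappa^{2/3}$ otherwise.

(ii) Denote the parameters in Lemma~\ref{l:rot} by $\bar L,\bar R,\bar\varepsilon,\bar\delta$, and put $\bar\kappa=\bar L\bar R/\bar\varepsilon$. Replacing $F$ by $(L\sigma^2/\bar L)F(\cdot/\sigma)$ changes them into
\begin{equation}\label{scale}
L,\qquad\sigma\bar R,\qquad L\sigma\bar\varepsilon/\bar L,\qquad L\sigma^2\bar\delta/\bar L .
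\end{equation}
Choose $\sigma$ so that the third entry is $\varepsilon$. If $\kappa\ge\bar\kappa$, then $\sigma\bar R\le R$. Hence more than $N/2-2$ queries are needed, provided that the chain has fewer than $\ell$ pieces.

Lemma~\ref{l:few} has $q+2$ pieces and $\bar\kappa\le CN^{1+2/q}\sqrt{\log N}$. Lemma~\ref{l:many} has at most $CN$ pieces and $\bar\kappa\le CN^{3/4+1/q}\sqrt{\log N}$. Fix $q$ large in terms of $\theta$. If $\ell\le\kappa$, then $Q\le2\kappa$ and we use the first chain. Otherwise $Q\le2\min\{\ell,\kappa^{4/3}\}$ and we use the second. In either case, the largest admissible $B$ gives $N/2-2\ge Q^\theta$ once $\kappa,\ell\ge C_\theta$. \hfill$\Box$

\begin{remark}
If $\ell\ge C\log\kappa$, we may keep $B=B_0$ in Lemma~\ref{l:few} and let $q$ grow. For large $\kappa$ this gives the lower bound $c\kappa/\sqrt{\log\kappa}$. Thus for $C\log\kappa\le\ell\le\kappa$ the two bounds differ only by logarithms.
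\end{remark}

\begin{remark}
Exact proximal steps do not avoid the lower bound. The proof of Lemma~\ref{l:rot} allows each query to reveal all pieces on a ball of radius $1/20$. For $x\in S_0$ and $\lambda\ge2L$, the function $f+\frac\lambda2\|\cdot-x\|^2$ is a maximum of strongly convex pieces with condition number at most $3$, and its minimizer lies in $S_0$. The gradient method for minimax problems \cite[Section 2.3]{Nes} comes within $1/40$ of this minimizer in $O(\log N)$ queries, and one more query identifies it exactly. So part (ii) also holds for methods that may solve such a subproblem at the cost of one query.
\end{remark}

\subsection{Weak Pareto solutions}

As in \cite{BFS}, weak Pareto solutions come within reach once spurious critical points are excluded. The following assumption plays the role of (H3) in that paper.
\begin{description}
\item[(H)] Every $\varepsilon$-critical point in $S_0$ is a $\delta$-weak Pareto solution.
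\end{description}
The number $\varepsilon$ may be very small, since it enters the next bound only through a logarithm.

\begin{theorem}\label{t:2}
Let $K=LR^2/\delta\ge2$, $\kappa=LR/\varepsilon\ge K^2$ and $Q'=\min\{K+\ell,K^2\}$. Consider the functions in $\mathcal F(L,R,\ell)$ that satisfy {\rm(H)}. A deterministic method finds a $\delta$-weak Pareto solution in $S_0$ with $O(Q'\log K\log\kappa)$ queries. For each $\theta\in(0,1)$, if $K$ and $\ell$ exceed a constant depending on $\theta$, every randomized method with success probability at least $1/2$ needs at least $(Q')^\theta$ queries in the worst case.
\end{theorem}
\begin{proof}
A point with $\varphi(x)\le\min\varphi+\delta$ is a $\delta$-weak Pareto solution. So the upper bound follows from Proposition~\ref{p:up} and (H).

For the lower bound put $\bar K=\bar L\bar R^2/\bar\delta$. This number is of order $N^{1+3/(2q)}$ for the first chain and $N^{1/2+1/q}$ for the second. In both cases $\bar\kappa\le\bar K^2$ for large $B$.

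Choose $\sigma$ so that the last entry of \eqref{scale} is $\delta$. If $K\ge\bar K$, then $\sigma\bar R\le R$. The third entry $\varepsilon'$ satisfies $LR/\varepsilon'=\bar\kappa\sqrt{K/\bar K}\le K^2\le\kappa$, so (H) holds by Lemma~\ref{l:rot}(a). We conclude as in Theorem~\ref{t:1}, using the first chain if $\ell\le K$ and the second otherwise.
\end{proof}

\section{Conclusions}\label{s:end}

For the class of Definition~\ref{d:class}, both structural hypotheses of \cite{BFS} have a measurable value. Convex level sets lower the cost of Pareto--Clarke criticality from the general bound $\kappa^2$ to $\kappa^{4/3}$, and a representation with $\ell$ pieces lowers it to $\kappa+\ell$, up to logarithms. The same reductions hold for the scalar setting of \cite{KT} under (A1) and (A2).

Three questions are not settled here. For a fixed small number of pieces, our bounds do not determine the exact exponent. The level sets in Lemma~\ref{l:many} are shown to be convex only up to about the starting value, as (A2) allows, so the exponent $4/3$ is not claimed to be optimal for functions that are quasiconvex on all of $\R^n$. Finally, our method computes Gaussian barycenters, and it would be useful to attain the additive bound with cheaper iterations.

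\end{document}
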